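# Effective depth: which attention patterns let stable networks propagate gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is thought to protect gradients by shortening the chains that connect an event to a loss. We determine what stability requires of these chains. The *gain* of a network measures how much it can amplify bounded perturbations of all its states. For every attention pattern we define an *effective depth*, computable in polynomial time, and prove that it characterizes gradient propagation. In any network of bounded gain, gradients vanish exponentially in effective depth, and some network on the same pattern attains this rate, up to a polynomial change in gain. The upper bound allows arbitrary cells, widths and attention rules, and assumes no contraction. Effective depth can be far smaller than dependency depth, and we find by how much. Carrying a gradient of constant size across dependency depth $d$ with gain $\Gamma$ takes $\Theta(1+\log d/\log\Gamma)$ stored states and $d^{1+\Theta(1/\log\Gamma)}$ time steps. A two-unit recurrent network with fixed weights attains both bounds. In particular, a noise-robust network can keep a gradient of order one even though every chain has length at least $T^{1-\varepsilon}$.

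## 1 Introduction

A system that learns from sequences must tolerate noise while remaining sensitive to distant events. In recurrent neural networks (RNNs) these demands conflict. Bengio, Simard and Frasconi [2] showed that robust storage makes gradients vanish exponentially in time (see also [3]). An orthogonal recurrence preserves gradients, but also preserves every error made along the way.

The standard remedy is to shorten the paths of the computational graph. This motivates delayed connections [4], graph-based measures of architectures [5] and the Transformer [6]. Kerg et al. [1] made it a quantitative principle for self-attentive RNNs. In a linearized model, they derived a gradient lower bound $\Omega(1/\kappa^d)$, where $\kappa$ is the number of attended states and $d$ is the *dependency depth*. They used it to design a mechanism with constant memory.

This shows that short chains can suffice. It leaves open whether they are necessary, which is the question that [2] answered for plain recurrence. Given an attention pattern, can a stable network on that pattern carry a gradient from one time to another?

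We answer this question for *every pattern*, up to polynomial changes in gain. The governing quantity is a recursive variant of distance, in which some edges may be traversed backwards. We then determine *the memory and time needed to carry gradients across a given dependency depth*.

Section 2 reviews earlier work. Section 3 states the characterization and the resource lower bounds. Section 4 gives a mechanism attaining those bounds, and Section 5 analyzes the resulting tradeoff. All proofs are in the Appendix.

## 2 Background

For plain recurrence, the principle that a bounded response to bounded perturbations forces exponential decay goes back to Perron [7]. Related results concern truncation of contractive RNNs [8], parameter sensitivity [9] and the conditioning of parallel evaluation [10]. In all of them, each state reads only its predecessor.

With attention inside the recurrence, existing analyses use additional structure. Kerg et al. [1] take uniform weights over the attended states. Oncescu et al. [11] sum over paths exactly for a linear layer with uniform attention. Horbatko [12] obtains power-law influence when the feedback matrix has absolute row sums below one. We know of no earlier characterization for general patterns, or for stable networks in which paths cancel.

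In matrix terms, we study the decay of the inverse of a well-conditioned triangular matrix. Classical estimates give decay in *undirected* graph distance [13, 14]. That distance can be uninformative, since a single attention sink makes it at most two. The directed estimates of [15] assume a well-conditioned eigenbasis, which a nonzero strictly triangular matrix never has. Our upper bounds use the exponential weights and commutators familiar from this literature.

Our constructions send a guess and then send its amplified error. This idea is due to Black [16] and underlies Schalkwijk–Kailath coding [17]. Recursive substitution in two-terminal networks goes back to Moore and Shannon [18]. The resulting time and memory costs resemble those of Bennett's reversible simulation [19].

## 3 Theoretical analysis of gradient propagation

An *attention pattern* $H$ is a directed graph on the times $1,\dots,T$, with $i<j$ for every edge $i\to j$. A network on $H$ computes states
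$$h_j=F_j\big(x_j,(h_i)_{i\to j}\big)\in\mathbb R^n,$$
where the maps $F_j$ are differentiable. An example from [1] is
$$h_{t+1}=\tanh\big(V(h_t+c_t)+Ux_{t+1}\big),\qquad c_t=\sum_{i\le t}\alpha_{i,t}h_i. \tag{1}$$
Gates and queries carried between steps are included in the state. Edges record all dependencies, including those through attention scores. We work along one trajectory and freeze discrete choices, as backpropagation does. The pattern may therefore depend on the input.

### 3.1 Preliminaries

Let $A$ be the strictly lower triangular block matrix with blocks $\partial F_j/\partial h_i$. The $(j,i)$ block of
$$G=(I-A)^{-1}=I+A+A^2+\cdots$$
is the total derivative $dh_j/dh_i$. The norm of a matrix is its largest absolute row sum. Logarithms are natural unless a base is shown.

**Definitions:**

- The network has *gain* at most $\Gamma$ if $\|A\|\le\Gamma$ and $\|G\|\le\Gamma$. We always take $\Gamma\ge2$. To first order, perturbing every state coordinate by at most $\eta$ then changes each by at most $\Gamma\eta$.
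- The *dependency depth* $d(i,j)$ is the least number of edges in a directed path from $i$ to $j$, or $\infty$ if none exists. Kerg et al. also require the attention weights along the path to stay away from zero. For hard attention the two notions agree, up to indexing.
- A time $i\le t$ is *live* at $t$ if it has an edge to a time after $t$. The *memory* $m$ is the largest number of simultaneously live times. A plain RNN has $m=1$.

The usual belief about depth rests on the following folklore fact.

**Proposition 1.** *Let $|A|$ be the entrywise absolute value of $A$. If $\|(I-|A|)^{-1}\|\le\Gamma$, then*
$$\|dh_T/dh_t\|\le\Gamma(1-1/\Gamma)^{d(t,T)}.$$
(Proof in Appendix A.2.)

**Intuition:** This covers contractions and stable networks with nonnegative Jacobians. Its hypothesis asks that the network remain stable when all cancellations are removed. Bounded gain asks only that the network itself be stable.

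### 3.2 Arbitrary pattern case

**Notation:** Fix an integer $b\ge2$. We define *links* by induction on $j-i$.

- A pair $i<j$ is a *link* if $H$ contains a simple path from $i$ to $j$ with at most $b$ edges, **ignoring their directions**, such that every interior vertex $w$ satisfies three conditions:
  1. $i<w<j$;
  2. a chain of at most $b$ links leads from $i$ to $w$;
  3. a chain of at most $b$ links leads from $w$ to $j$.
- The *effective depth* $d_b(i,j)$ is the least number of links in a chain from $i$ to $j$. It is $0$ if $i=j$ and $\infty$ if there is no chain.

Chains of links run forward in time, so conditions 2 and 3 involve only pairs of smaller span. Every edge is a link, hence $d_b\le d$. Processing pairs in order of span, with a breadth-first search for each, computes $d_b$ in polynomial time.

**Theorem 1.** *Let $H$ be any attention pattern.*

*(i) If a network on $H$ has gain at most $\Gamma$, and $b\ge10\Gamma^4$, then for all $i<j$,*
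$$\Big\|\frac{dh_j}{dh_i}\Big\|\le2\Gamma\exp\Big(-\frac{d_b(i,j)}{5\Gamma^2}\Big).$$

*(ii) For every $b\ge2$, there is a linear network on $H$, of some width, with gain at most $50b^4$ such that for all $i<j$,*
$$\Big\|\frac{dh_j}{dh_i}\Big\|\ge2^{-d_b(i,j)/b}.$$
(Proof in Appendices A.3 and A.4.)

**Corollary 1.** *Suppose $t<T$ and $d(t,T)<\infty$. Let $\Gamma_*$ be the infimum of the gains of networks on $H$ with $\|dh_T/dh_t\|\ge1/2$. Let $b_*$ be the least $b\ge2$ with $d_b(t,T)\le b$. Then*
$$(b_*/11)^{1/4}\le\Gamma_*\le50\,b_*^4.$$

Part (ii) gives the upper bound. For the lower bound, take $b=\lceil10\Gamma^4\rceil$ in (i). A gradient of norm at least $1/2$ then forces $d_b\le5\Gamma^2\log(4\Gamma)\le b$.

**Intuition:** Take times $u<y<e<o$, edges $u\to e$, $y\to e$ and $y\to o$, and longer chains from $u$ to $y$ and from $e$ to $o$. The state at $y$ can hold a noisy guess of the state at $u$. The state at $e$ sees both, amplifies their difference, and sends it to $o$. There it is scaled down, together with the noise it has collected, and added to the guess.

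What remains is essentially the noise of the three-edge path $u\to e\leftarrow y\to o$. The whole arrangement therefore behaves like one edge, and can be used inside a larger one. Part (i) says that longer zigzags and nesting exhaust the possibilities, whatever the network computes.

For comparison, a plain RNN has $d_b(i,j)=\lceil(j-i)/b\rceil$, which recovers exponential decay in time. Adding a sink at time $1$ leaves this unchanged for $i>1$.

### 3.3 Bounded memory and bounded length cases

We now bound the dependency depth that a gradient can survive. Write $d=d(t,T)$.

**Theorem 2.** *If a network has gain at most $\Gamma$ and memory at most $m$, then*
$$\Big\|\frac{dh_T}{dh_t}\Big\|\le4\Gamma\exp(-d/\Lambda^m),\qquad \Lambda=1+3\Gamma^2\log(8e\Gamma^2)\le\Gamma^6.$$
(Proof in Appendix A.5.)

Thus exponential decay in dependency depth does hold for stable networks of constant memory. This includes the relevancy screening mechanism of [1], whatever screening function it uses.

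**Theorem 3.** *Let $\gamma=1/(40\log\Gamma)$. If a network has gain at most $\Gamma$, with no restriction on memory, then*
$$\Big\|\frac{dh_T}{dh_t}\Big\|\le2\Gamma\exp\Big(-\frac{d}{125\,\Gamma^{10}\,T^{1-\gamma}}\Big).$$
*Moreover, $\|dh_T/dh_t\|\ge1/2$ implies $T\ge d^{1+\gamma}/3$.* (Proof in Appendix A.6.)

**Intuition:** One level of correction extends the tolerable depth by a power of $\Gamma$. It occupies a memory slot and crosses most of the distance twice. The two theorems show that such costs are unavoidable.

## 4 Nested correction mechanism

The networks of Theorem 1(ii) have time-dependent weights and may be exponentially wide. Neither feature is needed to match Theorems 2 and 3. We use (1) with two units, $U=I$, $h_1=\tanh x_1$ and
$$V=\frac1{\sqrt2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Attention is hard, with at most one attended state per step. A step is a *coast* if $c_t=0$, a *boost* if $c_t=h_t$, and a *merge* if $c_t$ is a stored earlier state. Fix a power of two $q\ge2$ and put $r=2+2\log_2q$.

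**Algorithm 1: Nested correction**

```
Relay(0):  boost; coast

Relay(k), for k >= 1:
 1  store the current state as u
 2  r coasts; q calls to Relay(k-1); r+1 boosts     (send a guess)
 3  store the current state as y
 4  coast; merge with u; discard u                  (form its error)
 5  r+1 boosts; q calls to Relay(k-1); r-1 coasts   (send the error)
 6  merge with y; discard y                         (correct the guess)
```

**Theorem 4.** *Given an integer $d\ge1$, let $k=\lfloor\log_qd\rfloor$ and run Relay$(k)$ successively $\lceil d/q^k\rceil$ times. The resulting pattern satisfies*
$$d(1,T)\ge d,\qquad m\le2+\log_qd,\qquad T\le25\,d^{\,1+1/\log_2q}.$$
*At zero input, the gain is at most $\Gamma=320q^3$ and $dh_T/dh_1=\pm I$.*

*Let $\eta=1/(100\Gamma^2)$. Replace $V$ by any $V'$ with $\|V'-V\|\le\eta$, and take any inputs with $\|x_t\|_\infty\le\eta$. Then the gain is at most $2\Gamma$, and $dh_T/dh_1$ is within $0.05$ of $\pm I$.* (Proof in Appendix A.7.)

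The tolerance $\eta$ is independent of $d$ and $T$, so the effect does not require increasingly precise weights.

## 5 Analysis

**Corollary 2.** *Let $\Gamma\ge2560$ and $d\ge2$. Consider networks of gain at most $\Gamma$ that carry a gradient of norm at least $1/2$ across dependency depth at least $d$. Their least memory and least length satisfy*
$$m=\Theta\Big(1+\frac{\log d}{\log\Gamma}\Big),\qquad \tfrac13\,d^{\,1+c/\log\Gamma}\le T\le25\,d^{\,1+C/\log\Gamma},$$
*with absolute constants. One network attains both upper bounds.*

*Proof.* Theorem 2 gives $d\le\Lambda^m\log(8\Gamma)\le\Gamma^{6m+2}$, and clearly $m\ge1$. Theorem 3 bounds $T$ from below. For the upper bounds, apply Theorem 4 with the largest power of two $q$ such that $320q^3\le\Gamma$. Then $\Gamma<2560q^3\le q^{15}$. ∎

At one end of this tradeoff is the identity recurrence, with one stored state, length about $d$ and gain about $d$. At the other end is constant gain, which costs logarithmic memory and a polynomial factor in time. For any $\varepsilon>0$, a large enough constant $q$ gives depth at least $T^{1-\varepsilon}$ for arbitrarily large $T$.

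This also limits approximations based on short chains. In Theorem 4, backpropagation restricted to paths of fewer than $d$ edges returns zero for a Jacobian equal to $\pm I$. Likewise, fewer than $d$ Jacobi passes [20] produce a final state that does not depend on $x_1$. Stability alone does not justify either approximation.

## 6 Conclusion & Discussion

Effective depth characterizes the attention patterns on which stable networks can propagate gradients. Dependency depth gives the right picture when memory is constant or cancellations are absent. With logarithmic memory it can be wrong by a factor of almost $T$.

We have not determined the best exponents in Corollary 1 or the constants in Corollary 2. Gain measures worst-case perturbations, and stability against independent noise alone may obey a different law. Finally, the results concern what networks can do. They do not show that training discovers nested correction.

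## Broader Impact

This work is theoretical and reports no experiments. It may help assess sparse attention patterns before training. We see no application-specific risks.

## A Theoretical analysis of gradient propagation

### A.1 Notational convention

A *unit* is one coordinate of one state. Units index the rows and columns of $A$ and $G$. A function of times, such as $d_b$, is applied to units through their times. We write $P_S$ for the projection onto the units with times in $S$. Row vectors carry the $\ell^1$ norm, so $\|gB\|\le\|g\|\,\|B\|$.

A directed path between two times of an interval stays inside that interval. Restricting $A$ to an interval therefore restricts $G$ to the same interval, and increases neither gain nor memory. If no directed path leads from $i$ to $j$, then $dh_j/dh_i=0$. By induction, every link has a directed path between its endpoints, so $d_b$ and $d$ are finite on the same pairs. We need only consider those pairs.

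### A.2 Preliminary results

*Proof of Proposition 1.* Fix a row, let $w_s$ be its sum in $|A|^s$, and put $W_r=\sum_{s\ge r}w_s$. Since $\sum_{s\ge r}|A|^s=|A|^r(I-|A|)^{-1}$, we have $W_r\le\Gamma w_r$. Hence $W_{r+1}\le(1-1/\Gamma)W_r$, and $W_0\le\Gamma$. Only powers $s\ge d(t,T)$ contribute to $dh_T/dh_t$. ∎

A *level function* is an integer-valued function $\varphi$ on times with $\varphi(i)\le\varphi(j)+1$ for every edge $i\to j$. A *band* is a range $[r,r')$ of levels with $r<r'$. Its near and far sides are
$$N=\{\varphi\le r\},\qquad F=\{\varphi\ge r'\}.$$
An interval $J$ of times *crosses* the band if
$$\|P_{J\cap N}\,G\,P_{J\cap F}\|>\frac1{2\Gamma}.$$

**Lemma 1.** *Let $g$ be row $j$ of $G$, where $\varphi(j)\le r$, and put $\tau(s)=\|gP_{\varphi\ge s}\|$. Suppose the times can be partitioned into $p$ intervals, none of which crosses $[r,r')$. Then*
$$\tau(r')\le\big(1-(1+2\Gamma^2)^{-p}\big)\,\tau(r).$$

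*Proof.* Put $\delta=\tau(r)-\tau(r')$, $w=gP_{\varphi>r}$ and $y=gP_F$. The vector $g(I-A)$ is supported at $j\in N$. A unit of $N$ can read a unit outside $N$ only if its own level is $r$. Treating the columns outside $N$ and inside $N$ separately gives
$$w(I-A)=gP_{\varphi=r}AP_{\varphi>r}-wAP_N.$$
Multiply on the right by $GP_F$, and substitute $w=y+gP_{r<\varphi<r'}$ in the last term. We obtain
$$y=yQ+\zeta,\qquad Q=-AP_NGP_F,\qquad\|\zeta\|\le\Gamma^2\delta.$$
The matrix $Q$ is lower triangular, and $\|Q\|\le\Gamma^2$. If $J$ does not cross the band, triangularity gives
$$\|P_JQP_J\|=\|P_JA\,P_{J\cap N}GP_{J\cap F}\|\le\tfrac12.$$
Let $\mu$ be the norm of the part of $y$ later than $J$. Then
$$\|yP_J\|\le\tfrac12\|yP_J\|+\Gamma^2\mu+\Gamma^2\delta,$$
so $\|yP_J\|\le2\Gamma^2(\mu+\delta)$.

Process the intervals from last to first. Each multiplies $\mu+\delta$ by at most $1+2\Gamma^2$. Thus $\tau(r)=\|y\|+\delta\le(1+2\Gamma^2)^p\delta$, which is the claim. ∎

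We will use the bounds $1+2\Gamma^2\le2.5\Gamma^2$ and $(1+2\Gamma^2)^3\le12\Gamma^6$.

### A.3 Arbitrary pattern case: upper bound

Let $G^{\rm far}$ keep the entries $G_{ji}$ with $d_b(i,j)\ge2$ and set all others to zero. Theorem 1(i) follows from the next two lemmas.

**Lemma 2.** *If $\|G^{\rm far}\|\le1/(2\Gamma)$, then for every unit $j$ and integer $r\ge0$,*
$$\sum_{i:\,d_b(i,j)\ge r}|G_{ji}|\le2\Gamma e^{-r/(5\Gamma^2)}.$$

*Proof.* Put $\varphi(i)=\min\{d_b(i,j),r\}$. It decreases by at most one along each link, so it is a level function. For a band of length two, every nonzero entry of $P_NGP_F$ therefore belongs to $G^{\rm far}$. Hence no interval crosses such a band.

Apply Lemma 1 with $p=1$ to the $\lfloor r/2\rfloor$ bands $[0,2),[2,4),\dots$. The sum is at most $\Gamma\exp(-\lfloor r/2\rfloor/(2.5\Gamma^2))$, which gives the claim. ∎

**Lemma 3.** *If $b\ge10\Gamma^4$, then $\|G^{\rm far}\|\le1/(2\Gamma)$.*

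*Proof.* We use induction on $T$, the case $T=1$ being trivial. Deleting time $T$ does not change $d_b$ among earlier times. So all rows before time $T$ satisfy the claim, and also the conclusion of Lemma 2.

**Step 1: tails.** We have $G=I+AG$, and $d_b(i,j)\le d_b(i,k)+1$ for every edge $k\to j$. Hence every row $j$, including those at time $T$, satisfies
$$\sum_{i:\,d_b(i,j)\ge b}|G_{ji}|\le2\Gamma^2\exp\Big(-\frac{b-1}{5\Gamma^2}\Big)\le\frac1{8\Gamma^3}. \tag{2}$$
The last inequality uses $(b-1)/(5\Gamma^2)\ge1.9\Gamma^2\ge\log(16\Gamma^5)$.

**Step 2: one entry.** Fix a unit $o$ at time $T$ and an earlier unit $u$ with $d_b(u,o)\ge2$. Call an edge $y\to e$ *good for $u$* if $d_b(u,y)<b$ and $d_b(e,o)<b$, and *bad* otherwise. Each endpoint $w$ of a good edge satisfies $d_b(u,w)\le b$ and $d_b(w,o)\le b$.

A simple undirected path of at most $b$ good edges between the times of $u$ and $o$ would make those times a link. There is therefore no such path.

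Let $\chi(w)$ be the undirected distance from the time of $u$ to $w$ along good edges, truncated at $b$. Then $\chi(u)=0$ and $\chi(o)=b$. The function $\chi$ changes by at most $1$ on good edges and by at most $b$ on bad edges.

For $X=\operatorname{diag}(\chi)$ we have $XG-GX=G(XA-AX)G$. The $(o,u)$ entry of this identity is
$$b\,G_{ou}=\sum_{y,e}G_{oe}A_{ey}G_{yu}\,\big(\chi(e)-\chi(y)\big).$$
Consequently
$$|G_{ou}|\le\frac1b\sum_{y,e}|G_{oe}A_{ey}G_{yu}|+\sum_{y\to e\text{ bad for }u}|G_{oe}A_{ey}G_{yu}|. \tag{3}$$

**Step 3: summation.** Sum (3) over all such $u$. The first terms contribute at most $\Gamma^3/b$. By (2), the terms with $d_b(e,o)\ge b$ contribute at most $\Gamma^2/(8\Gamma^3)$. The same bound holds for the terms with $d_b(u,y)\ge b$, by (2) applied to row $y$. Row $o$ of $G^{\rm far}$ thus has norm at most
$$\frac1{10\Gamma}+\frac1{4\Gamma}<\frac1{2\Gamma}.$$
This completes the induction. ∎

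### A.4 Arbitrary pattern case: construction

We build a linear network $h=Ah+\xi$ one unit at a time. A *form at time $j$* is a linear combination of units whose times have an edge to $j$. Its *weight* is the sum of its absolute coefficients. To *write* a form is to create a unit at time $j$ equal to that form plus a new input coordinate of $\xi$.

All new input coordinates range over $[-1,1]$. Put $E=2b^2$ and $\alpha=25b^4$.

**Lemma 4.** *Let $(i,j)$ be a link, and let $x=sh_u$, where $u$ is a unit at time $i$ and $|s|\le1$. One can add units at times strictly between $i$ and $j$, and obtain a form $f$ at time $j$, with the following properties.*

*(a) The new units and $f$ read only $u$ and the new units. The form $f$ has weight at most $2$, and every written form has weight at most $2E$.*

*(b) For every value of $x$, $|f-x|\le2b-1$.*

*(c) If $|x|\le\alpha$, every new unit has absolute value at most $2\alpha$.*

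*Proof.* We use induction on $j-i$. For an edge, take $f=x$.

The induction hypothesis lets us *relay* a value along a chain of at most $b$ links of smaller span: apply the lemma to each link, and write the intermediate forms. The final form has weight at most $2$ and error at most $b\cdot2b=E$. If the initial value has size at most $\alpha-E$, all units of the relay have size at most $2\alpha$.

Now let $i=w_0,\dots,w_k=j$ be the path defining the link, with $2\le k\le b$. Call an interior vertex a *valley* if it is earlier than both its neighbours, and a *peak* if it is later than both. No two peaks are adjacent, and $w_{k-1}$ is not a peak. Set $z_0=x$ and proceed as follows.

1. At a valley $w_l$, relay $x/2$ from $i$ to $w_l$, and write twice the resulting form as $z_l$.
2. At an interior vertex $w_l$ that is neither a valley nor a peak, write the value $z$ of its earlier neighbour as $z_l$.
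3. At a peak $w_l$, write $E(z_{l-1}-z_{l+1})$. Relay this unit to $j$, obtaining a form $f_l$.

The required chains exist by the definition of a link. Define
$$f=z_{k-1}+\frac1E\sum_{\text{peaks }l}f_l.$$
There are at most $b/2$ peaks, so $f$ has weight at most $1+b/E\le2$. The rest of (a) is immediate.

For (b), delete the peaks from $w_0,\dots,w_{k-1}$. Two consecutive remaining vertices either flank a peak or are adjacent on the path. In the second case the later one copies the earlier one, so their values differ by at most $1$. Telescoping gives
$$\Big|z_{k-1}+\sum_{\text{peaks }l}(z_{l-1}-z_{l+1})-x\Big|\le b-1.$$
Also $|f_l-E(z_{l-1}-z_{l+1})|\le E+1$. Therefore
$$|f-x|\le b-1+\frac b2\cdot\frac{E+1}E\le2b-1.$$

For (c), the relays in step 1 start from values of size at most $\alpha/2\le\alpha-E$. Every $z_l$ is within $2E+b\le3E$ of $x$, so $|z_l|\le2\alpha$. The units written at peaks have size at most $6E^2+1\le\alpha-E$. Hence the relays in step 3 also satisfy the bound. ∎

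*Proof of Theorem 1(ii).* Fix $i<j$ with $d_b(i,j)<\infty$. Create a unit at time $i$ equal to its own input. Along a shortest chain of links, apply Lemma 4 with $s=2^{-1/b}$, writing the form at the end of each link.

By (b), the units on the chain have size at most $2b/(1-s)\le4b^2\le\alpha$. By (c), all units have size at most $2\alpha$ whenever $\|\xi\|_\infty\le1$. Thus $\|G\|\le50b^4$, and $\|A\|\le4b^2$ by (a).

By linearity and (b), the coefficient of $x$ in each $f$ is exactly $1$. The derivative of the last unit with respect to the first is therefore $2^{-d_b(i,j)/b}$.

Take the disjoint union of these networks over all pairs, and add idle units to equalize the widths. This does not increase the row-sum bounds. ∎

### A.5 Bounded memory case

For a real function $w$ on times, let $B[w]$ be the matrix with entries $e^{w(j)-w(i)}B_{ji}$. This is a conjugation, so it commutes with inversion. Hölder's inequality on each row gives, for $0\le\theta\le1$,
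$$\|G[(1-\theta)w_0+\theta w_1]\|\le\|G[w_0]\|^{1-\theta}\,\|G[w_1]\|^\theta. \tag{4}$$

**Lemma 5.** *Suppose $f(j)-f(i)\le1$ for every edge $i\to j$. If the memory is at most $m$, then $\|G[\Lambda^{-m}f]\|\le4\Gamma$.*

*Proof.* We use induction on $m$. If $m=0$ there are no edges, and $G=I$.

Let $m\ge1$. Put $t_0=0$. Let $t_{k+1}$ be the larger of $t_k+1$ and the last time, if any, that reads a time $\le t_k$. The intervals $(t_k,t_{k+1}]$ partition the times. Every edge stays in one interval or goes to the next.

If $(t_k,t_{k+1}]$ contains more than one time, some time $\le t_k$ is live at all of its times except possibly the last. The network restricted to any of these intervals thus has memory at most $m-1$.

Let $\psi$ be the index of the interval. Write $A=A_0+A_1$, where $A_0$ contains the edges within intervals. We bound $G$ under two weights.

First put $a=1/(3\Gamma^2)$. Then $A[a\psi]=A+(e^a-1)A_1$ and $(e^a-1)\Gamma^2\le1/2$. A Neumann series gives
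$$\|G[a\psi]\|\le2\Gamma.$$

Next put $\varepsilon=\Lambda^{-(m-1)}$ and $c=\log(8e\Gamma^2)$. Then
$$A[\varepsilon f-c\psi]=A_0[\varepsilon f]+e^{-c}A_1[\varepsilon f].$$
The induction hypothesis on each interval gives $\|(I-A_0[\varepsilon f])^{-1}\|\le4\Gamma$. The second term has norm at most $e^{-c}e\Gamma=1/(8\Gamma)$. Another Neumann series gives
$$\|G[\varepsilon f-c\psi]\|\le8\Gamma.$$

Apply (4) with $\theta=a/(a+c)=1/\Lambda$. The multiples of $\psi$ cancel, leaving $\|G[\Lambda^{-m}f]\|\le2\Gamma\cdot4^\theta\le4\Gamma$. ∎

*Proof of Theorem 2.* Take $f(j)=\min\{d(t,j),d\}$ in Lemma 5, and read off the $(T,t)$ block. ∎

### A.6 Bounded length case

Put $\beta=\lceil48\Gamma^8\rceil$. Call a band *heavy* for an interval $J$ if two disjoint subintervals of $J$ cross it, and *light* otherwise.

If a band is light, then $J$ splits into at most three intervals that do not cross it. This is clear if $J$ itself does not cross. Otherwise, let $s$ be the end of the shortest initial segment that crosses. Use the part before $s$, the singleton $\{s\}$, and the part after $s$. A singleton never crosses, because $N\cap F=\emptyset$.

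By Lemma 1, applied to the network restricted to $J$, each light band multiplies $\tau$ by at most $\exp(-1/(12\Gamma^6))$. Since $\tau\le\Gamma$ and $12\Gamma^6\log(2\Gamma^2)\le\beta/4$, we obtain the following fact.

$(*)$ *If $J$ crosses a band, then in any partition of that band into sub-bands, fewer than $\beta/4$ are light for $J$.*

**Lemma 6.** *If $J$ crosses a band of length $\beta^k$, then at least $(3\beta/2)^k$ times of $J$ have their level in that band.*

*Proof.* For $k=0$, there is a directed path in $J$ from level at least $r+1$ to level at most $r$. Levels decrease by at most one per edge, so the path visits level $r$.

For $k\ge1$, split the band into $\beta$ equal parts. By $(*)$, at least $3\beta/4$ are heavy. By induction, each of these contains the levels of at least $2(3\beta/2)^{k-1}$ times of $J$. Different parts contribute different times. ∎

*Proof of Theorem 3.* Take $\varphi(i)=\min\{d(i,T),d\}$. Since $3\beta/2\le\Gamma^{15}$, we have
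$$\gamma\le\frac{\log(3/2)}{\log(3\beta/2)}.$$

Let $k$ be least with $(3\beta/2)^k>T$, and put $\ell=\beta^k$. Then $\ell\le\beta T^{1-\gamma}$. By Lemma 6, no interval crosses a band of length $\ell$. Lemma 1 with $p=1$ gives
$$\|dh_T/dh_t\|\le\Gamma\exp\big(-\lfloor d/\ell\rfloor/(2.5\Gamma^2)\big).$$
The first claim follows from $\beta\le49\Gamma^8$.

Now suppose $\|dh_T/dh_t\|\ge1/2$. If $d<\beta$, then $d^\gamma\le3/2$, and $T\ge d$ suffices. Otherwise choose $k$ with $\beta^{k+1}\le d<\beta^{k+2}$, and put $M=\lfloor d/\beta^k\rfloor\ge\beta$.

The full interval crosses $[0,M\beta^k)$. By $(*)$, at least $3M/4$ of its $M$ equal sub-bands are heavy. Lemma 6 gives
$$T\ge\tfrac{3M}2(3\beta/2)^k\ge\tfrac d2\,(3/2)^{k+1}\ge\tfrac13\,d^{1+\gamma},$$
where the last step uses $(3/2)^{k+2}\ge d^\gamma$. ∎

### A.7 Nested correction mechanism

*Proof of Theorem 4.*

**Step 1: resources.** Let $D_k$, $T_k$ and $m_k$ be the dependency depth, number of steps and memory of Relay$(k)$. Then $D_0=T_0=2$ and $m_0=1$. A shortest path uses one of the two long branches and one merge edge, so
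$$D_k=qD_{k-1}+2r+2,\qquad T_k=2qT_{k-1}+4r+4,\qquad m_k\le\max\{m_{k-1}+1,3\}.$$
Since $2r+2\le10(q-1)$, we get $2q^k\le D_k\le12q^k$, $T_k\le2^kD_k$ and $m_k\le k+2$.

The number $c=\lceil d/q^k\rceil$ of top-level calls satisfies $c\le q$ and $d\le cq^k\le2d$. The three resource bounds follow, because $2^k\le d^{1/\log_2q}$.

**Step 2: gain of the linearization.** Identify $\mathbb R^2$ with $\mathbb C$. Then $V$ is multiplication by $v=\mathrm i/\sqrt2$, and $2v^2=-1$. Consider
$$h_{t+1}=v(h_t+c_t)+\xi_{t+1},\qquad|\xi_t|\le1.$$
Put $\alpha=110q^3$. We prove by induction on $k$ that if Relay$(k)$ starts from a state $u$ with $|u|\le\alpha$, then its final state $o$ satisfies $|o+u|\le20$, and all its states have modulus at most $2\alpha$. This is immediate for $k=0$.

We have $2^{r/2}=2q$ and $\sum_{l\ge0}2^{-l/2}<3.5$. Hence:

- $r$ coasts multiply by $v^r$, of modulus $1/(2q)$, and add an error of at most $3.5$.
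- $r+1$ boosts multiply by $(2v)^{r+1}$, of modulus $2\sqrt2\,q$, and add an error of at most $7q$.
- $q$ inner calls multiply by $(-1)^q=1$ and add an error of at most $20q$, provided each starts from modulus at most $\alpha$.

Since $r$ is even, the product of the three multipliers is $2v$.

In line 2, the inner calls start from modulus at most $\alpha/(2q)+3.5+20q\le\alpha$. Therefore
$$y=2vu+\epsilon_1,\qquad|\epsilon_1|\le2\sqrt2\,q(3.5+20q)+7q\le70q^2.$$
Line 4 produces the state
$$z=vu-y/2+\epsilon_2=-\epsilon_1/2+\epsilon_2,\qquad|\epsilon_2|\le2,$$
so $|z|\le36q^2$. In line 5, the inner calls start from modulus at most $2\sqrt2\,q\cdot36q^2+27q\le\alpha$.

Regard line 6 as a final coast followed by the addition of $vy$. Then
$$o=vy+2vz+\epsilon_3=-u+2v\epsilon_2+\epsilon_3,\qquad|\epsilon_3|\le\frac{27q}{2q}+3.5=17.$$
Thus $|o+u|\le2\sqrt2+17<20$. The same estimates bound every state outside the inner calls by $\sqrt2\,\alpha+70q^2\le2\alpha$. This completes the induction.

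With $h_1=\xi_1$, the top-level calls start from modulus at most $1+20q\le\alpha$. A real input with coordinates in $[-1,1]$ has modulus at most $\sqrt2$. Hence $\|G\|\le2\sqrt2\,\alpha\le320q^3=\Gamma$, and $\|A\|\le\sqrt2$. When the later inputs vanish, so do all the errors above, and $dh_T/dh_1=(-1)^cI$. Since $\tanh'(0)=1$, these are the Jacobians of (1) at zero input.

**Step 3: robustness.** Put $\rho=2\Gamma\eta$. Write the perturbed nonlinear trajectory as $h=Ah+\xi$, with $A$ as in Step 2. We show by induction on $t$ that $\|\xi_t\|_\infty\le2\eta$ and $\|h_t\|_\infty\le\rho$.

If this holds before time $t$, the argument of $\tanh$ at time $t$ has coordinates of size at most $2\rho+\eta\le3\rho$. Using $|\tanh a-a|\le|a|^3/3$, we get
$$\|\xi_t\|_\infty\le\eta+2\eta\rho+9\rho^3\le2\eta.$$
Since $G$ is lower triangular and $\|G\|\le\Gamma$, it follows that $\|h_t\|_\infty\le\rho$.

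Along this trajectory, $|\tanh'-1|\le9\rho^2\le\eta$. Its Jacobian matrix $A'$ thus satisfies $\|A'-A\|\le4\eta$. A Neumann series gives
$$\|(I-A')^{-1}-G\|\le\frac{4\eta\Gamma^2}{1-4\eta\Gamma}\le0.05,$$
which proves both remaining claims. ∎
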